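\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nds}{\mathcal{Y}_{\mathrm N}}
\newcommand{\seps}{\mathcal{S}}

\title{Network Models of Near-Optimal Size for the\\ Multiobjective Euclidean Traveling Salesperson Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valid network model of a multiobjective problem is a layered network whose nondominated path weights form the Pareto frontier. This paper determines, up to a logarithmic factor in the exponent, how large such models must be for the Euclidean traveling salesperson problem in which each objective has its own city coordinates. For $n$ cities and any fixed number $K\ge2$ of planar objectives, we construct a valid model with $2^{O(n^{1-1/(2K)}\log n)}$ arcs. We also prove, unconditionally, that some instances require $2^{\Omega(n^{1-1/(2K)})}$ arcs, however the network and its weights are chosen. The construction rests on a separator theorem that holds for every efficient tour, including tours that optimize no weighted sum. The same theorem shows that the largest frontier has $2^{\Theta(n)}$ points, against $(n-1)!/2$ for metric costs. For rounded distances of polynomial size, it yields the exact frontier in deterministic time $2^{O(n^{1-1/(2K)})}$, and in the same time with polynomial memory if randomization is allowed.
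\end{abstract}

\section{Introduction}
\label{sec:intro}

\textit{Multiobjective discrete optimization} asks for the best trade-offs that a finite set of solutions offers among several criteria. These trade-offs form the Pareto frontier. \citet{BBCC} proposed to compute the frontier from a \textit{network model}, which they shrink by \textit{validity-preserving operations} (VPOs). Unlike an exact decision diagram, a network model has to preserve only the frontier. It may lose feasible solutions, acquire infeasible ones, and carry arbitrary weights. Memory is the main limitation of the approach, so the central question is how much this freedom can save.

In this paper, we study the question for the multiobjective traveling salesperson problem (TSP) in the form that Bergman et al.\ use in their experiments. Each of the $K$ objectives has its own \textit{map}, that is, its own placement of the $n$ cities in the plane, and it measures the length of the tour on that map. This is also a standard benchmark elsewhere in the field \citep{LT,FM}. Bergman et al.\ start from the dynamic program of \citet{Bellman} and \citet{HK}, whose network has order $n2^n$ nodes and makes no use of the geometry.

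\textit{Contributions.} Let $D$ be the sum of the dimensions of the maps, so that $D=2K$ for planar maps, and let $\alpha:=1-1/D$. We regard $D$ as a constant.

Our first contribution is a separator theorem for all efficient tours (Theorem~\ref{thm:sep}). A shortest tour on one map has small geometric separators because no exchange of two edges shortens it. An efficient tour can admit many exchanges that shorten it on one map and lengthen it on another, and it need not be optimal for any weighted sum. We show that, within every set of cities, there is nevertheless \textit{some} map on which the tour has few long edges. Otherwise one exchange per map can be chosen so that all the losses are covered by the gains.

Our second contribution is the worst-case size of a smallest valid network. For $K\ge2$ it lies between
\[
2^{\Omega(n^{\alpha})}\qquad\text{and}\qquad 2^{O(n^{\alpha}\log n)}
\]
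(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound is constructive and allows arbitrary real coordinates. The lower bound covers every valid network, and hence the outcome of any sequence of VPOs. The worst-case size of the frontier itself is $2^{\Theta(n)}$, so the network can be exponentially smaller than the set it represents.

Finally, we give algorithms. If distances are rounded to integers of size at most $U$, the exact frontier can be computed in deterministic time $2^{O(n^\alpha)}U^{O(K)}$ (Theorem~\ref{thm:det}). A randomized algorithm attains this time with memory polynomial in $n$ and $U$ (Theorem~\ref{thm:space}). For two planar objectives, $n^\alpha=n^{3/4}$.

We proceed as follows. \S\ref{sec:lit} reviews related work, and \S\ref{sec:defs} defines the problem and its network models. \S\ref{sec:sep} presents the separator theorem, \S\ref{sec:construct} the network construction, and \S\ref{sec:lower} the lower bound. \S\ref{sec:algs} describes the algorithms, and \S\ref{sec:concl} concludes. The longer proofs are collected in Appendix~\ref{sec:proofs}.

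\section{Literature Review}
\label{sec:lit}

Exact methods for the multiobjective TSP rely on repeated integer programs \citep{FM} or on dynamic programming \citep{BBCC}. \citet{KRS} compute Pareto sets over a tree decomposition of the input graph, which in our setting is complete. \citet{PKB} shrink multiobjective decision diagrams heuristically and obtain approximate frontiers. For two or more Euclidean objectives, we know of no earlier bound of the form $2^{O(n^{1-\varepsilon})}$ on the running time, or on the network size with exact distances.

The closest work concerns a single objective in $\R^d$. Geometric separators give time $n^{O(\sqrt n)}$ in the plane \citep{Kann,HCL} and $n^{O(n^{1-1/d})}$ in general \citep{SW}. \citet{dBBKK} improved this to $2^{O(n^{1-1/d})}$. We borrow three ideas from this line: edge exchanges limit the number of long edges, a cut with few cities near it can be described cheaply, and the rank-based method of \citet{BCKN} handles connectivity. The new ingredient is Lemma~\ref{lem:short}, which replaces the packing property of shortest tours. Our polynomial-memory algorithm adapts the counting methods of \citet{CNP} and \citet{NPSW} to a decomposition that is not known in advance.

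The lower bound of \citet{dBBKK} assumes the Exponential Time Hypothesis. A refutation of that hypothesis was announced in late 2026, and $2^{o(n)}$-time algorithms for the general TSP have since been reported \citep{Sub1,Sub2}. We use no complexity assumption.

Unconditional lower bounds for dynamic programs go back to \citet{JSn}. They are known for spanning trees \citep{JSe,CDGM} and for tours in graphs of bounded pathwidth \citep{KN}. Those bounds concern one program that must work for all weights, whereas a network model may be tailored to a single instance. We follow their rectangle method, and we obtain the rectangles from the arithmetic of one Euclidean instance.

\section{Multiobjective Euclidean Tours and Network Models}
\label{sec:defs}

Write $[q]:=\{1,\dots,q\}$. Fix dimensions $d_1,\dots,d_K\ge2$, and set $D:=\sum_k d_k$ and $\alpha:=1-1/D$. All hidden constants depend only on $D$.

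An instance has a set $V$ of $n\ge3$ cities. City $v$ has position $p_k(v)\in\R^{d_k}$ on map $k$. We identify $v$ with the point $(p_1(v),\dots,p_K(v))\in\R^D$ and assume that these points are distinct. Cities may coincide on individual maps. Let
\[
\ell_k(u,v):=\|p_k(u)-p_k(v)\|_2,\qquad c_k(u,v):=\psi(\ell_k(u,v)).
\]
For \textit{exact} costs, $\psi$ is the identity. For \textit{rounded} costs, all coordinates are integers and $\psi(s)$ is $\lfloor s\rfloor$, $\lceil s\rceil$, or $\lfloor s+1/2\rfloor$. In both cases $\psi$ is nondecreasing and $\psi(0)=0$. Moreover, every distance $\ell=\ell_k(u,v)$ satisfies
\begin{equation}\label{eq:psi}
\psi(\ell)\ge \ell/2\qquad\text{and}\qquad \psi(s+\ell)\le\psi(s)+2\ell\quad\text{for all }s\ge0 .
\end{equation}
For rounded costs this holds because $\ell=0$ or $\ell\ge1$.

A \textit{tour} $T$ is the edge set of a Hamiltonian cycle on $V$, and $T[W]$ is the set of its edges with both ends in $W$. We minimize $f(T)\in\R^K$, where $f_k(T):=\sum_{\{u,v\}\in T}c_k(u,v)$. A vector $y$ \textit{dominates} $y'$ if $y\le y'$ and $y\ne y'$. A tour is \textit{efficient} if its image is not dominated by the image of another tour. The \textit{Pareto frontier} $\nds$ is the set of images of efficient tours.

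Following \citet{BBCC}, a \textit{network model} is a layered acyclic multi-digraph with a root, a terminal, and a weight in $\R^K$ on each arc. The weight $w(p)$ of a path $p$ is the sum of its arc weights. The model is \textit{valid} if the nondominated weights of its root--terminal paths are exactly $\nds$. Its \textit{size} is its number of arcs. Our construction has $n+1$ layers, as in the original definition, while our lower bound allows any number.

\begin{example}\label{ex:metric}
The triangle inequality alone does not limit the frontier \citep[cf.][]{EP}. Number the edges of the complete graph, and give edge $j$ the costs $(1+2^{-j},\,2-2^{-j})$. Both cost functions are metrics. All $(n-1)!/2$ tours have distinct images on the line $y_1+y_2=3n$, so all are efficient. \hfill$\square$
\end{example}

\section{Separators for Efficient Tours}
\label{sec:sep}

\subsection{Simultaneous Exchanges}

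A \textit{dart} of $T$ is an ordered pair $(u,v)$ with $\{u,v\}\in T$, and $u$ is its \textit{tail}. Partition each $\R^{d_k}$ into finitely many cones, so that nonzero vectors in the same cone form an angle of at most $60^\circ$. The zero vector joins any one cone. Vectors $x,x'$ in the same cone satisfy $\|x-x'\|\le\max\{\|x\|,\|x'\|\}$.

Two darts are \textit{aligned} if, on every map, their displacements $p_k(v)-p_k(u)$ lie in the same cone. Alignment is an equivalence relation with at most $\Gamma=O(1)$ classes.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $(u,v)$ and $(u',v')$ be aligned darts of a tour $T$ that share no city and point in the same direction along $T$. Replacing their edges by $\{u,u'\}$ and $\{v,v'\}$ gives a tour $T'$ with
\[
f_j(T')-f_j(T)\le 4\ell_j(u,u')-\tfrac12\min\{\ell_j(u,v),\ell_j(u',v')\}\qquad\text{for all }j\in[K].
\]
\end{lemma}

\begin{proof}
The replacement is the usual 2-opt move, so $T'$ is a tour. Alignment gives
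\[
\ell_j(v,v')\le\max\{\ell_j(u,v),\ell_j(u',v')\}+\ell_j(u,u').
\]
By \eqref{eq:psi}, $c_j(v,v')\le\max\{c_j(u,v),c_j(u',v')\}+2\ell_j(u,u')$ and $c_j(u,u')\le2\ell_j(u,u')$. Subtract $c_j(u,v)+c_j(u',v')$ from the sum of these two bounds, and use $\psi(\ell)\ge\ell/2$.
\end{proof}

Thus the loss on a map depends only on how far apart the two tails are. For $W\subseteq V$, let $\Delta_k(W)$ be the side of a smallest axis-parallel cube containing $p_k(W)$. Set $A:=8KD$ and $C:=12K\Gamma$.

\begin{lemma}[Short edges on some map]\label{lem:short}
Let $T$ be efficient, let $W\subseteq V$ with $|W|\ge2$, and let $M$ be a positive integer. There is a map $k$ with $\Delta_k(W)>0$ such that, for every $q\in[M]$, at most $Cq^{d_k}M^{D-d_k}$ darts $(u,v)$ of $T$ satisfy
\[
u\in W\qquad\text{and}\qquad \ell_k(u,v)>A\,\Delta_k(W)/q .
\]
\end{lemma}

\begin{proof}
The set $J:=\{k:\Delta_k(W)>0\}$ is nonempty. Suppose that for each $k\in J$ the bound fails at some $q_k\in[M]$. Put $r_k:=\Delta_k(W)/q_k$ for $k\in J$, and $r_k:=0$ otherwise.

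For $k\in J$, divide a smallest cube containing $p_k(W)$ into $q_k^{d_k}$ subcubes of side $r_k$. A \textit{cell} is a choice of one subcube on each map in $J$. Cities $u,u'\in W$ in the same cell have $\ell_j(u,u')\le Dr_j$ for all $j\in[K]$.

Fix $k\in J$. The number of cells is $\prod_{j\in J}q_j^{d_j}\le q_k^{d_k}M^{D-d_k}$. Hence some cell contains the tails of more than $C$ darts with $\ell_k>Ar_k$, and more than $12K$ of these darts are mutually aligned. A dart shares a city with at most six darts, itself included. We can therefore select from them a set $G_k$ of $2K+1$ darts, no two of which share a city.

Now perform one exchange for each $k\in J$ in turn. When $k$ is reached, at most $2K-2$ edges have been deleted, so three darts of $G_k$ remain in the current tour. Two of them point in the same direction along it, and we apply Lemma~\ref{lem:exchange} to those two.

Each exchange increases $f_j$ by at most $4Dr_j$. For $j\notin J$, the objective therefore never increases. For $j\in J$, the exchange within $G_j$ also gains more than $Ar_j/2$, so the total change is less than $4KDr_j-Ar_j/2=0$. The final tour dominates $T$, a contradiction.
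\end{proof}

\subsection{Balanced Separators}

Lemma~\ref{lem:short} suggests cutting $W$ by a random axis-parallel hyperplane of map $k$. The right map depends on the unknown tour, and the cut may be unbalanced. Both difficulties are resolved by listing a family of candidate separators.

\begin{theorem}[Separators]\label{thm:sep}
For every nonempty $W\subseteq V$, with $m:=|W|$, there is a family $\seps(W)$ of $2^{O(m^\alpha)}$ partitions $(Z,W_0,W_1)$ of $W$, with empty parts allowed, such that:
\begin{enumerate}
\item every member has $|Z|=O(m^\alpha)$ and $|W_0|,|W_1|\le2m/3$;
\item for every efficient tour $T$, some member has no edge of $T$ between $W_0$ and $W_1$; and
\item $\seps(W)$ can be listed without repetition in time $2^{O(m^\alpha)}$ and polynomial space, given only the order of the cities of $W$ along each coordinate.
\end{enumerate}
\end{theorem}

A first consequence is that Example~\ref{ex:metric} has no Euclidean counterpart in fixed dimension.

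\begin{corollary}\label{cor:count}
Every instance has $2^{O(n)}$ efficient tours. They can be listed with $2^{O(n)}$ operations, counting an addition or comparison of costs as one operation.
\end{corollary}

\begin{proof}
Define families $\mathcal F(W)$ of edge sets, starting from $\mathcal F(\emptyset):=\{\emptyset\}$. To form a member of $\mathcal F(W)$, choose $(Z,W_0,W_1)\in\seps(W)$. Then take the union of a member of $\mathcal F(W_0)$, a member of $\mathcal F(W_1)$, and at most two edges inside $W$ at each city of $Z$. By induction, $T[W]\in\mathcal F(W)$ for every efficient $T$. Also, with $m=|W|$,
\[
\log|\mathcal F(W)|\le O(m^\alpha\log 2m)+\max_{\seps(W)}\bigl(\log|\mathcal F(W_0)|+\log|\mathcal F(W_1)|\bigr).
\]
Unroll this recurrence, charging $O(m^{-1/D}\log2m)$ to each city of $W$. The sizes of the sets containing a given city decrease geometrically, so each city is charged $O(1)$ in total. Thus $\mathcal F(V)$ has size $2^{O(n)}$, and the same recurrence bounds the time to generate it. Keep its tours and discard the dominated ones.
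\end{proof}

\section{Network Model Construction}
\label{sec:construct}

The classical dynamic program processes cities in the order in which the tour visits them. We process them in an order given by the separators.

A \textit{decomposition} is a binary tree whose nodes are named by binary strings $\sigma$ and carry sets $W_\sigma$. The root carries $V$. Each node with $W_\sigma\ne\emptyset$ selects a partition $(Z_\sigma,W_{\sigma0},W_{\sigma1})\in\seps(W_\sigma)$. Every city $v$ lies in exactly one set $Z_\sigma$, and we call this $\sigma=\sigma(v)$ its \textit{address}.

Two cities are \textit{related} if the address of one is a prefix of the address of the other, equality included. A tour \textit{respects} the decomposition if each of its edges joins related cities. By Theorem~\ref{thm:sep}, every efficient tour respects some decomposition.

Since $|W_\sigma|\le(2/3)^{|\sigma|}n$, the numbers $|W_\sigma|^\alpha$ sum to $O(n^\alpha)$ along any branch. Consequently, the sets $Z_\sigma$ on a branch contain $O(n^\alpha)$ cities in total. Also, a branch and the partitions on it can be chosen in only $2^{O(n^\alpha)}$ ways.

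\begin{theorem}[Small valid networks]\label{thm:upper}
Every instance has a valid network model with $n+1$ layers and size $2^{O(n^\alpha\log n)}$, which can be constructed within the same bound on time. Every root--terminal path represents a tour, and every efficient tour is represented.
\end{theorem}

\begin{proof}
A decomposition orders the cities recursively: first $Z_\sigma$ in a fixed index order, then $W_{\sigma0}$, then $W_{\sigma1}$. Let $P$ be an initial segment of this order whose last city has address $\sigma$. Then $P$ is determined by $\sigma$, by the partitions on the branch from the root to $\sigma$, and by $|P\cap Z_\sigma|$.

Let $\mathcal R$ consist of all pairs $(P,S)$ in which $P$ arises in this way from some decomposition, and $S\subseteq P$ contains only cities whose addresses are prefixes of $\sigma$. Then $|S|=O(n^\alpha)$, and $\mathcal R$ can be listed in time $2^{O(n^\alpha)}$.

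If the address of $u\in P$ is not a prefix of $\sigma$, then every city related to $u$ lies in $P$. Every efficient tour $T$ therefore admits an order $v_1,\dots,v_n$ such that, with $P_j:=\{v_1,\dots,v_j\}$,
\begin{equation}\label{eq:order}
\bigl(P_j,\ \{u\in P_j: u\text{ has degree less than 2 in }T[P_j]\}\bigr)\in\mathcal R\qquad\text{for all }j\in[n-1].
\end{equation}

A \textit{partial tour} on $P$ is a collection of disjoint paths covering $P$, where a single city counts as a path. Its \textit{pattern} $\mu$ is the collection of the sets of ends of these paths. The network is defined as follows.
\begin{itemize}
\item Nodes: The root is $(\emptyset,\emptyset)$. For $j\in[n-1]$, layer $j+1$ has a node $(P,\mu)$ whenever $|P|=j$, $(P,S)\in\mathcal R$, and $\mu$ partitions $S$ into singletons and pairs.
\item Arcs: From $(P,\mu)$, choose $v\notin P$ and at most two edges joining $v$ to ends of distinct paths. This determines a new pattern $\mu'$, and there is an arc to $(P\cup\{v\},\mu')$ if that is a node. If $|P|=n-1$ and $\mu$ is a single pair, an arc to the terminal joins the remaining city to both ends.
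\item Weights: The weight of an arc is the total cost vector of the edges it adds.
\end{itemize}
By induction, a path from the root to $(P,\mu)$ builds a partial tour on $P$ with pattern $\mu$. Each root--terminal path therefore builds a tour $T$ and has weight $f(T)$. By \eqref{eq:order}, every efficient tour is built by some path. Hence the model is valid. It has at most $|\mathcal R|\,n^{O(n^\alpha)}$ nodes, each with $O(n^3)$ outgoing arcs.
\end{proof}

\section{Limits of Validity-preserving Operations}
\label{sec:lower}

The network of Theorem~\ref{thm:upper} uses little of the freedom that validity allows. All its paths are feasible, and its graph depends only on the coordinate orders. One might hope to do much better by shifting weights, merging nodes, or adding dominated infeasible paths. The next theorem shows that no such operations can improve the exponent $\alpha$.

\begin{theorem}[Lower bound]\label{thm:lower}
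Let $K\ge2$. For infinitely many $n$ there is an instance, with exact costs and integer coordinates of size $O(n^3)$, for which $|\nds|=2^{\Omega(n)}$ and every valid network model has size $2^{\Omega(n^\alpha)}$.
\end{theorem}

The instance places a loop of cities at each vertex of a $D$-dimensional grid. Neighboring loops touch at a switch that can merge them. Operating a switch transfers length from the first objective to the second, and the amounts transferred are linearly independent over $\mathbb Q$. The weight of a path that minimizes the sum of the objectives therefore reveals which switches it uses. This forces any valid network to generate all spanning trees of the grid, and to generate no disconnected subgraph along such a path.

Theorem~\ref{thm:lower} also shows that Corollary~\ref{cor:count} is tight. Taking two maps of large dimension shows that, for every $\varepsilon>0$, biobjective metric instances have no general size bound $2^{O(n^{1-\varepsilon})}$.

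\section{Generating the Pareto Frontier}
\label{sec:algs}

\subsection{Label Filtering}

The top-down algorithm of \citet{BBCC} extends labels one layer at a time. Its filtering rule discards a label when a single other label is at least as good for every completion. The rank-based method of \citet{BCKN} lets several labels cover the completions jointly. With this filter, most of our network never has to be built, and the factor $\log n$ disappears from the exponent.

\begin{theorem}[Deterministic algorithm]\label{thm:det}
Let $U\ge2$, let $h$ assign a vector in $\{0,\dots,U\}^K$ to each edge, and extend $h$ additively to edge sets. In deterministic time $2^{O(n^\alpha)}U^{O(K)}$ one can compute a set of tours that contains, for every efficient tour $T$, a tour $T'$ with $h(T')=h(T)$.
\end{theorem}

For rounded costs, take $h=c$ and discard the dominated tours. This gives $\nds$, with a tour for each point. For exact costs, take $h=\lfloor c/\varepsilon\rfloor$. Every point of $\nds$ is then matched within $n\varepsilon$ in each objective. An $\varepsilon$ as small as $2^{-n^\alpha}$ times the largest distance still gives time $2^{O(n^\alpha)}$.

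\begin{example}
Let $V\subseteq\Z^D$ induce a connected subgraph of the lattice, split the coordinates among the $K$ maps, and round distances up. The subgraph is Hamiltonian exactly when some point of $\nds$ has coordinate sum $n$. Theorem~\ref{thm:det} thus contains the $2^{O(n^{1-1/D})}$ bound of \citet{dBBKMZ} for Hamiltonian cycles in $D$-dimensional grid graphs. \hfill$\square$
\end{example}

\subsection{Polynomial Memory}

The recursion that defines decompositions can also be evaluated algebraically, with no network or labels stored.

\begin{theorem}[Polynomial memory]\label{thm:space}
For rounded costs bounded by $U\ge2$, a randomized algorithm computes $\nds$ in time $2^{O(n^\alpha)}U^{O(K)}$ and space polynomial in $n$ and $U$. It errs with probability at most $2^{-n}$.
\end{theorem}

\section{Conclusion}
\label{sec:concl}

For the Euclidean TSP with $K\ge2$ planar objectives, the smallest valid network has worst-case size $\exp(n^{1-1/(2K)+o(1)})$. Preserving only the frontier thus saves a polynomial factor in the exponent, and the saving shrinks with each added objective. Efficient tours, supported or not, have separators of the same order as shortest tours in dimension $2K$.

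Several questions remain. Our bounds on network size differ by a factor $\log n$ in the exponent, which comes from storing how path ends are paired. The lower bound concerns networks, and we do not claim that the running times are optimal among all algorithms. The subexponential algorithms are exact only for rounded costs. Lastly, the hidden constants are large, and we have run no experiments. It would be useful to know whether the simultaneous exchanges of Lemma~\ref{lem:short} prune labels effectively on instances of practical size.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sep}}

For $m=1$, take $\seps(W):=\{(W,\emptyset,\emptyset)\}$. Assume from now on that $m\ge2$.

A \textit{cut} of $W'\subseteq W$ is a hyperplane $\{x_i=z\}$ in $\R^D$ that contains no city and has cities of $W'$ on both sides. Given a cut and $u\in W'$, let $\rho(u)$ be the number of cities of $W'$ whose $i$-th coordinate lies in the closed interval between $z$ and that of $u$. Define
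\[
\omega(u):=\bigl\lfloor\log_2(2+\rho(u)/m^\alpha)\bigr\rfloor\ge1,\qquad \omega(Z'):=\sum_{u\in Z'}\omega(u).
\]

\paragraph{One cut.} We claim that there is a constant $C'$ with the following property. For every efficient $T$ and every $W'\subseteq W$ with $|W'|\ge2$, some cut of $W'$ satisfies
\begin{equation}\label{eq:light}
\omega(Z')\le C'm^\alpha ,
\end{equation}
where $Z'$ is the set of cities of $W'$ that have a neighbor in $T$ on the other side of the cut. This neighbor may be any city of $V$.

Let $M$ be the power of two with $m^{1/D}\le M<2m^{1/D}$. Apply Lemma~\ref{lem:short} to $W'$ and $M$ to obtain a map $k$. Let $i$ be a coordinate of that map along which $W'$ has extent $\Delta_k(W')$. Measure this coordinate in units such that $W'$ spans $[0,1]$. For each dart $e=(u,v)$ with $u\in W'$, put
\[
s_e:=\min\{1,|u_i-v_i|\}\le\ell_k(u,v)/\Delta_k(W').
\]
Choose $z$ uniformly from $(0,1)$, and let $\Phi(z)$ be the sum of $\log_2(2+8Ms_e)$ over those of these darts that cross $\{x_i=z\}$. Dart $e$ crosses with probability at most $s_e$, so
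\[
\mathbb E\,\Phi\le\sum_e s_e\log_2(2+8Ms_e).
\]
There are at most $2m$ darts in the sum, so those with $s_e\le A/M$ contribute $O(m/M)$. Every other dart has $A2^j/M<s_e\le A2^{j+1}/M$ for some integer $0\le j\le\log_2M$. Lemma~\ref{lem:short}, with $q=M/2^j$, bounds the number of such darts by $CM^D2^{-jd_k}$. Each contributes $O((j+1)2^j/M)$. Since $d_k\ge2$,
\[
\mathbb E\,\Phi=O(m/M)+O\Bigl(M^{D-1}\sum_{j\ge0}(j+1)2^{-j}\Bigr)=O(m^\alpha).
\]

Call $z$ \textit{sparse} if, for every $s>0$, at most $8ms$ cities of $W'$ have their $i$-th coordinate within distance $s$ of $z$. A point that is not sparse lies in an open interval $I$ containing the coordinates of more than $4m|I|$ cities of $W'$. Any finite family of intervals has a subfamily with the same union that covers each point at most twice. For intervals of this kind, such a subfamily has total length at most $2m/(4m)=1/2$. Applying this to compact subsets of their union shows that $z$ is sparse with probability at least $1/2$.

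By Markov's inequality, some sparse $z$ that is not the coordinate of any city has $\Phi(z)\le3\,\mathbb E\,\Phi$. Each $u\in Z'$ is the tail of a crossing dart $e$, and $|u_i-z|\le s_e$. Hence $\rho(u)/m^\alpha\le8m^{1/D}s_e\le8Ms_e$. It follows that $\omega(Z')\le\Phi(z)$, which proves the claim.

\paragraph{Balancing.} Fix an efficient $T$ and start with $B:=\R^D$. While $|W\cap B|>2m/3$, apply the claim to $W':=W\cap B$, and intersect $B$ with a side of the cut that contains at least half of $W'$. Each step removes a city. The process therefore stops, and it stops with $m/3<|W\cap B|\le2m/3$.

For each of the $2D$ signed coordinate directions, retain only the last halfspace used in that direction. Successive halfspaces in the same direction are nested, so $B$ is the intersection of the retained halfspaces. Let $Z$ be the union of the sets $Z'$ of the retained cuts, and put
\[
W_0:=(W\cap B)\setminus Z,\qquad W_1:=(W\setminus B)\setminus Z.
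\]
Then $|Z|\le2DC'm^\alpha$ and $|W_0|,|W_1|\le2m/3$.

Suppose an edge of $T$ joins $u\in W\cap B$ to $v\in W\setminus B$. Then $v$ lies outside some retained halfspace. City $u$ lies inside it, and $u$ belonged to $W'$ when that cut was made. Hence $u\in Z$, and no edge of $T$ joins $W_0$ to $W_1$.

\paragraph{Counting.} Call a set \textit{light} if it is a subset of some $W'$, cut out of $W$ by an axis-parallel box, and satisfies \eqref{eq:light} for some cut of $W'$. There are $m^{O(D)}$ choices for $W'$ and for the position of the cut among its cities. For a fixed choice, the $j$-th nearest city on either side of the cut has $\rho\ge j$. Therefore
\[
\sum_{u\in W'}4^{-\omega(u)}\le8\sum_{j\ge1}(2+j/m^\alpha)^{-2}\le4m^\alpha .
\]
The number of subsets of $W'$ satisfying \eqref{eq:light} is thus at most
\[
4^{C'm^\alpha}\prod_{u\in W'}\bigl(1+4^{-\omega(u)}\bigr)\le4^{C'm^\alpha}e^{4m^\alpha}.
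\]
These sets are closed under taking subsets, so backtracking lists them with polynomial delay and space.

Let $\seps(W)$ consist of all triples formed as above from a box $B$ and a union $Z$ of at most $2D$ light sets, subject to $|W_0|,|W_1|\le2m/3$. There are $2^{O(m^\alpha)}$ of them. To avoid repetitions, rerun the enumeration for each triple and output the triple only at its first occurrence. This squares the time and keeps the space polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $H$ be the grid graph on $[m]^D$, for large $m$. Number its edges, so that its edge set is $E=\{1,\dots,|E|\}$. Let $a,a'\in\Z^D$ be the first two unit vectors of map 1, and $b,b'$ the first two of map 2. Note that $D\ge4$.

\paragraph{Loops and switches.} We first construct an induced subgraph $G$ of the lattice $\Z^D$, with $n=\Theta(m^D)$ vertices, that has three properties.
\begin{enumerate}
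\item Its vertices are partitioned into cycles $C_x$, one for each vertex $x$ of $H$.
\item Each edge $\{x,x'\}$ of $H$ has a \textit{switch}, which is a unit square with sides parallel to $a$ and $b$. One $a$-side is an edge of $C_x$ and the other is an edge of $C_{x'}$. Distinct switches are disjoint and nonadjacent.
\item The only edges of $G$ outside the cycles are the $b$-sides of the switches.
\end{enumerate}

Choose distinct rational points $o_1,\dots,o_D\in(0,1)^D$, and let $\mathbf e_i$ be the $i$-th unit vector. Attach two short segments to each $o_i$, in directions $-a$ and $-b$. Attach two more to each $o_i-\mathbf e_i$, in directions $a$ and $b$. Join these $2D$ corners cyclically by polygonal arcs in general position. In dimension at least three, this gives a simple closed polygon $C_0$ whose integer translates are disjoint, except that $C_0+x$ and $C_0+x+\mathbf e_i$ share the point $o_i+x$. These properties persist when the arcs are replaced by nearby simple paths in a sufficiently fine lattice $N^{-1}\Z^D$. The constant $N$ does not depend on $m$.

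Take the translates by $x\in[m]^D$ and scale by $10N$. The resulting lattice cycles have no chords, and two of them contain adjacent vertices only near a shared corner. Use coordinates along $(a,b)$ centered at such a corner, and reroute the two cycles as
\begin{align*}
&\dots,(-1,0),(0,0),(1,0),(1,-1),(1,-2),(0,-2),(0,-3),\dots\\
&\dots,(0,2),(0,1),(1,1),(2,1),(3,1),(3,0),(4,0),\dots
\end{align*}
These paths are disjoint and have no chords. The only edges between them are $(0,0)(0,1)$ and $(1,0)(1,1)$. This gives $G$.

Vertices outside the switches have degree two. A Hamiltonian cycle of $G$ therefore contains every edge outside the switches. In each switch it uses either both $a$-sides or both $b$-sides, and in the latter case we call the switch \textit{on}. Let $\mathcal X$ be the family of sets $X\subseteq E$ such that turning on exactly the switches of $X$ gives a Hamiltonian cycle $T_X$.

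Every $X\in\mathcal X$ is a connected spanning subgraph of $H$. Every spanning tree of $H$ belongs to $\mathcal X$, because turning on a switch between two different cycles merges them.

\paragraph{The instance.} Let $L:=10n^2$, and multiply all vertices of $G$ by $L$. In switch $j$, keep one corner fixed and move the other three so that its side vectors become $La+ja'$ and $Lb+jb'$. The resulting points are the cities. Their coordinates are integers of size $O(n^3)$.

Call the sum of the coordinates of a vector in $\R^K$ its \textit{total}. Before the corners are moved, edges of $G$ have total cost $L$, and all other pairs have total cost at least $\sqrt2L$. Each city moves by at most $2|E|\le n$ in the distance $\sum_k\ell_k$, so the total of a tour changes by at most $2n^2$. Since $(\sqrt2-1)L>4n^2$, every tour of minimum total is a Hamiltonian cycle of $G$.

Put $s_j:=\sqrt{L^2+j^2}$. An $a$-side of switch $j$ costs $(s_j,0,\dots,0)$, and a $b$-side costs $(0,s_j,0,\dots,0)$. Hence, for a fixed vector $y^0$,
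\begin{equation}\label{eq:face}
f(T_X)=y^0+\Bigl(\sum_{j\in X}s_j\Bigr)\theta,\qquad\theta:=(-2,2,0,\dots,0).
\end{equation}
All the tours $T_X$ thus have the same, minimum, total $F^*$. In particular, they are efficient.

The integers $L^2+j^2$ have distinct squarefree parts. Indeed, if $L^2\le qz^2<qz'^2$ for positive integers $q,z,z'$, then $qz'^2-qz^2>2qz\ge2L>|E|^2$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ \citep{Bes}, and hence so are the $s_j$. In particular, the points \eqref{eq:face} are distinct.

Letting each vertex of $H$ other than $(1,\dots,1)$ choose a parent by decreasing one coordinate gives $2^{\Omega(m^D)}$ spanning trees. Therefore $|\nds|=2^{\Omega(n)}$.

\paragraph{From a network to rectangles.} Take any valid network. Every root--terminal path has weight at least some point of $\nds$ in each coordinate, so its total is at least $F^*$. Call the path \textit{tight} if its total equals $F^*$. The weight of a tight path is nondominated, so it equals $f(T_X)$ for a unique $X\in\mathcal X$. We say that the path \textit{represents} $X$. By validity, every $X\in\mathcal X$ is represented.

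Let $u$ be a node on a tight path. A \textit{prefix} at $u$ is a root--$u$ path of minimum total, and a \textit{suffix} at $u$ is a $u$--terminal path of minimum total. The tight paths through $u$ are exactly the concatenations of a prefix and a suffix. Extend two prefixes $p,p'$ by the same suffix and apply \eqref{eq:face}. This gives
\[
w(p)-w(p')=\Bigl(\sum_j\eta_js_j\Bigr)\theta
\]
with unique coefficients $\eta_j\in\{-1,0,1\}$. Let $E^-(u)$ be the set of $j$ for which $\eta_j\ne0$ for some pair of prefixes. Define $E^+(u)$ in the same way from suffixes.

These two sets are disjoint. Otherwise there would be a pair of prefixes and a pair of suffixes, each with $\eta_j=1$ for the same $j$. Concatenating them would give two tight paths whose coefficients of $s_j$ in \eqref{eq:face} differ by $2$, which is impossible.

Call an arc $g=(u,v)$ of a tight path \textit{balanced} if $|E^-(u)|\le|E|/2$ and $|E^+(v)|\le|E|/2$. Every tight path contains a balanced arc. To see this, take its last arc $(u,v)$ with $|E^-(u)|\le|E|/2$, which exists because $E^-$ is empty at the root. Either $v$ is the terminal and $E^+(v)=\emptyset$, or $|E^-(v)|>|E|/2$ and hence $|E^+(v)|<|E|/2$.

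Fix a balanced arc $g=(u,v)$. Since $E^-(u)\subseteq E^-(v)$, the sets $E^-(u)$ and $E^+(v)$ are disjoint. Choose a partition $E=E_1\cup E_2$ with $E^-(u)\subseteq E_1$, $E^+(v)\subseteq E_2$, and $|E_1|,|E_2|\ge\lfloor|E|/2\rfloor$.

Let $\mathcal X_g$ be the family represented by tight paths through $g$. For such a path, $X\cap E_1$ depends only on its prefix at $u$, and $X\cap E_2$ only on its suffix at $v$. So for $X,X'\in\mathcal X_g$, both mixtures
\[
(X\cap E_1)\cup(X'\cap E_2)\qquad\text{and}\qquad(X'\cap E_1)\cup(X\cap E_2)
\]
belong to $\mathcal X_g$. If $X$ and $X'$ are spanning trees, the two mixtures are connected and have $2(m^D-1)$ edges together. Both mixtures are then spanning trees as well.

\paragraph{Each rectangle forbids many patterns.} We claim that $\Omega(m^{D-1})$ unit squares of $H$ meet both $E_1$ and $E_2$.

The unit $D$-cubes of $H$ form a grid $[m-1]^D$. Let $\mathcal Q_i$ be the set of cubes containing an edge of $E_i$. Each $\mathcal Q_i$ has size $\Omega(m^D)$, and together they include all cubes. Adjacent cubes share an edge, so every outside neighbor of $\mathcal Q_1\setminus\mathcal Q_2$ lies in $\mathcal Q_1\cap\mathcal Q_2$.

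In a grid $[r]^D$, a set $R$ of at most half the vertices has at least $|R|/r$ boundary edges \citep{BL}. If $|\mathcal Q_1\setminus\mathcal Q_2|\ge|\mathcal Q_1|/2$, apply this to the smaller of $\mathcal Q_1\setminus\mathcal Q_2$ and its complement $\mathcal Q_2$. It gives $|\mathcal Q_1\cap\mathcal Q_2|=\Omega(m^{D-1})$. In the other case this bound is immediate.

A cube in $\mathcal Q_1\cap\mathcal Q_2$ has an edge of $E_1$ and an edge of $E_2$ with a common end, and these lie in a common square. Each square lies in $O(1)$ cubes, so the claim follows.

Greedily select $t=\Omega(m^{D-1})$ of these squares so that no edge of $H$ touches two of them. For each selected square $Q$, at least one of $Q\cap E_1$ and $Q\cap E_2$ is contained in no spanning tree of $\mathcal X_g$. Otherwise a mixture of two such trees would contain the cycle $Q$. Call this forbidden set $N_Q$. It is a proper subset of $Q$, and hence acyclic.

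\paragraph{Counting rectangles.} Form $R\subseteq E$ by including each edge independently with probability $1/2$. By a fixed rule, take a maximal forest in $R$ and extend it to a spanning tree $X$ of $H$. The distribution of $X$ does not depend on $g$.

At most $8D$ edges touch a selected square $Q$. With probability at least $2^{-8D}$, the ones that lie in $R$ are exactly those of $N_Q$. The edges of $N_Q$ are then bridges of $R$, so $N_Q\subseteq X$ and $X\notin\mathcal X_g$. These events are independent for the $t$ squares. Thus
\[
\Pr[X\in\mathcal X_g]\le(1-2^{-8D})^t=2^{-\Omega(m^{D-1})}.
\]
Every spanning tree lies in $\mathcal X_g$ for some balanced arc $g$. The network therefore has $2^{\Omega(m^{D-1})}=2^{\Omega(n^\alpha)}$ arcs. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Process the network of Theorem~\ref{thm:upper} layer by layer, generating only the arcs that leave retained labels. A label is a partial tour $F$ on a set $P$. Group the labels of a layer by $P$, by the degrees of the cities in $F$, and by $h(F)$. There are at most $2^{O(n^\alpha)}(nU+1)^K$ groups.

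Within a group, let $Y$ be the set of cities of degree one, so that $|Y|=O(n^\alpha)$. If $Y=\emptyset$, then $F$ has no edges, and we keep one copy of it. Otherwise, the paths of each label define a perfect matching $\mu$ on $Y$.

Fix $y_0\in Y$. For a perfect matching $\mu$, let $\chi_\mu$ be the vector over $\mathrm{GF}(2)$ indexed by colorings $\gamma:Y\to\{0,1\}$ with $\gamma(y_0)=0$, whose entry is $1$ when $\gamma$ is constant on every pair of $\mu$. If $\mu\cup\nu$ has $\kappa$ components, exactly $2^{\kappa-1}$ colorings are constant on the pairs of both matchings. Hence
\begin{equation}\label{eq:rank}
\langle\chi_\mu,\chi_\nu\rangle=1\quad\Longleftrightarrow\quad\mu\cup\nu\text{ is connected}.
\end{equation}
By Gaussian elimination, retain labels whose vectors form a basis for the span of the group. At most $2^{|Y|}$ labels survive in each group, which gives the stated running time.

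For correctness, fix an efficient $T$ and an order satisfying \eqref{eq:order}. Put $P_0:=\emptyset$ and $R_j:=T\setminus T[P_j]$. We show by induction that, for $0\le j\le n-1$, some retained label $F$ on $P_j$ has $h(F)=h(T[P_j])$ and makes $F\cup R_j$ a tour. The case $j=0$ is clear.

Given such a label for $j-1$, add $v_j$ and the edges of $T$ from $v_j$ to $P_{j-1}$. Call the result $F'$. Then $F'\cup R_j$ is a tour, so $F'$ is a partial tour with the same degrees as $T[P_j]$. It also has the same $h$-value. By \eqref{eq:order}, the algorithm generates $F'$. If its group has $Y=\emptyset$, then $F'$ is retained.

Otherwise, $R_j$ consists of paths that pair the cities of $Y$ according to some matching $\nu$. For any label $F''$ of the group, with matching $\mu''$, the graph $F''\cup R_j$ is 2-regular on $V$. Each of its cycles meets $Y$, because $F''$ and $R_j$ are acyclic. It is therefore a tour exactly when $\mu''\cup\nu$ is connected.

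By \eqref{eq:rank}, the linear functional $\langle\cdot,\chi_\nu\rangle$ is nonzero on the vector of $F'$. It is then nonzero on some retained basis vector, and the corresponding label completes the induction step. For $j=n-1$, the arc to the terminal produces the required tour $T'$. \qed

\subsection{Proof of Theorem~\ref{thm:space}}

Fix a city $v_0$. A \textit{marking} gives each city $v$ three bits $\mathrm{in}(v)$, $\mathrm{out}(v)$, and $\mathrm{side}(v)$, with $\mathrm{side}(v_0)=0$. It \textit{allows} an ordered pair $(u,v)$ of distinct cities if $\mathrm{out}(u)=\mathrm{in}(v)=1$ and $\mathrm{side}(u)=\mathrm{side}(v)$.

Introduce variables $s,t_1,\dots,t_K$, a variable $z_{uv}$ for each ordered pair, and a variable $\xi_{v,\sigma}$ for each city and possible address. Addresses have length at most $\log_{3/2}n$, so there are polynomially many variables. Write $t^y:=\prod_kt_k^{y_k}$. In characteristic two, define
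\[
\Psi:=\sum_{\text{decompositions}}\ \prod_{v}\xi_{v,\sigma(v)}\sum_{\text{markings}}\ \prod_{\substack{(u,v)\text{ allowed}\\u,v\text{ related}}}\bigl(1+s\,z_{uv}\,t^{c(u,v)}\bigr).
\]

\paragraph{Coefficients.} A term of degree $n$ in $s$ corresponds to a decomposition and a set $F$ of $n$ ordered pairs of related cities. The number of markings that allow every pair of $F$ is $2^{i+o+\kappa-1}$. Here $i$ and $o$ count the cities of in-degree zero and out-degree zero in $(V,F)$, and $\kappa$ counts its weak components. This number is odd exactly when $F$ is an oriented tour.

The addresses determine the decomposition, so different choices of a decomposition and $F$ give different monomials. The coefficient of $s^nt^y$ in $\Psi$ is therefore a nonzero polynomial in $(\xi,z)$ exactly when some tour with image $y$ respects some decomposition. The set of such $y$ contains $\nds$ and consists of images of tours. Its nondominated elements are thus exactly $\nds$.

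Each such coefficient has degree $2n$, and there are at most $(nU+1)^K$ of them. Substitute independent uniform values for $\xi$ and $z$ from the smallest field of characteristic two with at least $2^{n+1}n(nU+1)^K$ elements. By the Schwartz--Zippel lemma and a union bound, all nonzero coefficients remain nonzero with probability at least $1-2^{-n}$.

\paragraph{Evaluation.} We compute the substituted polynomial modulo $s^{n+1}$ by recursion. A call receives a string $\sigma$, a set $W$, and the set $S$ of cities placed at proper prefixes of $\sigma$, together with their marks. If $W=\emptyset$, it returns $1$. Otherwise it sums, over all $(Z,W_0,W_1)\in\seps(W)$ and all markings of $Z$, the product of:
\begin{enumerate}
\item the values $\xi_{v,\sigma}$ for $v\in Z$;
\item the factors $1+sz_{uv}t^{c(u,v)}$ for allowed pairs within $S\cup Z$ that have an end in $Z$; and
\item the results of the calls on $(\sigma0,W_0,S\cup Z)$ and $(\sigma1,W_1,S\cup Z)$.
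\end{enumerate}
No city of $W_0$ is related to a city of $W_1$, so the sums over the two subtrees factor. Each ordered pair of related cities is considered exactly once, at the longer of its two addresses. The call with the empty string, $W=V$, and $S=\emptyset$ therefore returns $\Psi$.

A call on $W$ makes $2^{O(|W|^\alpha)}$ calls on sets of size at most $2|W|/3$, so there are $2^{O(n^\alpha)}$ calls in total. The recursion has depth $O(\log n)$. Each level stores the state of the enumeration in Theorem~\ref{thm:sep}, the current marks, and $O(1)$ polynomials with at most $(n+1)(nU+1)^K$ coefficients each. This gives the stated time and space bounds. \qed

\end{document}
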